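# Sharp Error Constants for a Viscosity Algorithm for Inconsistent Split Equilibrium and Fixed Point Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Wang and Chen combines a split equilibrium step with the average of the $n$-th powers of finitely many uniformly asymptotically regular, asymptotically nonexpansive mappings. We study it when each subproblem is solvable but a common solution need not exist. Assume their conditions on the control sequences, bounded iterates, and a normalized step size $\tau<2$. Then, outside a set of indices of density zero, the root mean square distance from any weak cluster point to the fixed point sets is at most a constant times its infimum over the split equilibria. The best constant is $2$ for $\tau\le1$ and $2/\sqrt{\tau(2-\tau)}$ for $1\le\tau<2$, already for proximal mappings of the plane. In finite dimensions no index has to be excluded. In infinite dimensions we construct problems with arbitrarily small inconsistency whose iterates make errors of order one, so both the exceptional set and the weak topology are needed.

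*2020 Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 47J25.

*Keywords.* Split equilibrium problems; asymptotically nonexpansive mappings; inconsistent problems; best constants.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. A mapping $T:C\to C$ is *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz for every $n$, where $k_n\to1$. It is *uniformly asymptotically regular* if

$$\lim_{n\to\infty}\sup_{x\in Y}\|T^{n+1}x-T^nx\|=0\quad\text{for every bounded }Y\subset C.\tag{Γ}$$

For $F:C\times C\to\mathbb R$, write $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. Given also $G:Q\times Q\to\mathbb R$, the *split equilibrium problem* (see Kazmi and Rizvi [1]) asks for a point of

$$\Omega=\{x\in EP(F):Ax\in EP(G)\}.$$

In 2017, Wang and Chen [2] considered asymptotically nonexpansive mappings $T_1,\dots,T_l$ satisfying (Γ), and the algorithm

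$$\begin{cases}u_n=T^F_{r_n}\big(I-\gamma A^*(I-T^G_{s_n})A\big)x_n,\\[2pt] x_{n+1}=\alpha_nf(x_n)+\dfrac{1-\alpha_n}{l}\displaystyle\sum_{i=1}^lT_i^nu_n.\end{cases}\tag{1.1}$$

Here $x_1\in C$, $f:C\to C$ is a contraction, and $T_r^F,T_s^G$ are the resolvents recalled in Section 2. Their theorem gives strong convergence, for suitable parameters, when $\Omega$ contains a common fixed point of the $T_i$. We ask how much of it survives without this hypothesis, which an arbitrarily small perturbation of the data can destroy. Put

$$D(x)=\Big(\frac1l\sum_{i=1}^l\operatorname{dist}(x,Fix(T_i))^2\Big)^{1/2},\qquad \delta=\inf_{p\in\Omega}D(p),\qquad \tau=\gamma\|A\|^2.$$

The number $\delta$ measures the inconsistency of the problem. The two errors of the algorithm are $D(x_n)$ and the split equilibrium residual $\|x_n-u_n\|$.

Much is known about inconsistent problems when the mappings are metric projections. Combettes [3] showed that parallel projection methods minimize $D$ if one of the sets is bounded, and Combettes and Bondon [4] added hard constraints; see also the review [5]. These results use the fact that an average of projections is a gradient step for $D^2/2$, which has no analogue for general mappings.

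Averages of powers also arise in federated learning. For a fixed exponent, Malinovsky et al. [6] proved convergence for averaged mappings when the required fixed points exist. For strict contractions they bounded the bias of the limit in terms of the contraction factor. Quadratic problems are analysed in [7, 8]. Nichol, Achiam and Schulman [9] argued informally that averaging long runs of gradient descent should minimize the mean squared distance to the solution sets. We know of no earlier bound for that distance in terms of the sets alone that covers general nonexpansive mappings.

In this paper we obtain such a bound for (1.1) and show that it cannot be improved. Define

$$K(\tau)=\begin{cases}2,&0\le\tau\le1,\\ 2/\sqrt{\tau(2-\tau)},&1\le\tau<2.\end{cases}$$

Suppose that $\Omega$ and each $Fix(T_i)$ are nonempty, the iterates are bounded, $\tau<2$, $\alpha_n\to0$, and $r_n,s_n$ vary slowly and stay away from zero. Theorem 3.1 gives an inequality between the two errors, valid for weak cluster points $w$ outside a set of indices of density zero. It implies $D(w)\le K(\tau)\delta$.

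Theorem 3.2 shows that, for $l\ge2$ and $0<\tau<2$, every pair of errors allowed by this inequality is approached in the plane. Theorem 3.3 shows that in infinite dimensions, for every null sequence $\{\alpha_n\}$, no bound tending to zero with $\delta$ holds for all weak cluster points, or for $D(x_n)$ along a set of density one. The growing exponent in (1.1) is essential: with a fixed exponent there is no finite constant (Remark 3.1).

## 2. Preliminaries

All bifunctions are assumed to satisfy the usual conditions on their domains:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We write $P_Y$ for the metric projection onto $Y$, $\rightharpoonup$ for weak convergence, and $t_+=\max\{t,0\}$. The *upper density* of $E\subset\mathbb N$ is $\limsup_n\#(E\cap[1,n])/n$. If it vanishes, $E$ has *density zero*. A mapping $T$ is *firmly nonexpansive* if

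$$\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2 .$$

The following facts are in [10]. The *proximal mapping* of a proper lower semicontinuous convex function $\psi$ sends $y$ to the minimizer of $\psi+\frac12\|\cdot-y\|^2$. Its fixed points are the minimizers of $\psi$. It has the form $I-\nabla g$, where $g$ is convex with 1-Lipschitz gradient, and every mapping of this form is firmly nonexpansive. If a firmly nonexpansive mapping of $\mathbb R^d$ has a fixed point, then each orbit converges to a fixed point. By equicontinuity this convergence is uniform on bounded sets, so (Γ) holds.

**Lemma 2.1** [11, 12] *For $r>0$ and $x\in H_1$ there is exactly one $z=T_r^Fx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, $Fix(T_r^F)=EP(F)$, and*

$$\|T_{r'}^Fx-T_r^Fx\|\le|1-r'/r|\,\|T_r^Fx-x\|\qquad(r,r'>0).$$

**Lemma 2.2** [13] *If $T:C\to C$ is asymptotically nonexpansive, $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

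**Lemma 2.3** [14] *A bounded nonnegative sequence whose Cesàro means tend to zero itself tends to zero outside a set of density zero.*

**Lemma 2.4** (Kirszbraun–Valentine [15]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

The constant in the next lemma is that of Ogura and Yamada [16] for a composition of averaged mappings.

**Lemma 2.5** *Let $\gamma>0$, $\tau<2$, $\mu=1-\tau/2$ and $J=T_r^F(I-\gamma A^*(I-T_s^G)A)$. Then $J$ fixes each point of $\Omega$, and*

$$\|Jx-Jy\|^2+\mu\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2\qquad(x,y\in H_1).$$

*Proof.* The first claim follows from Lemma 2.1. Put $g=(I-T_s^G)Ax-(I-T_s^G)Ay$, $a=\gamma A^*g$ and $h=x-y-a-(Jx-Jy)$. Then $\langle a,x-y\rangle\ge\gamma\|g\|^2$ and $\|a\|^2\le\gamma\tau\|g\|^2$. Since $T_r^F$ is firmly nonexpansive,

$$\|Jx-Jy\|^2\le\|x-y-a\|^2-\|h\|^2\le\|x-y\|^2-\gamma(2-\tau)\|g\|^2-\|h\|^2 .$$

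By the Cauchy–Schwarz inequality,

$$\|a+h\|^2\le\Big(\frac{\tau}{2-\tau}+1\Big)\big(\gamma(2-\tau)\|g\|^2+\|h\|^2\big),$$

and the first factor is $1/\mu$. □

For distinct $p,q\in\mathbb R^2$, let $V(p,q)$ be the set of $y$ such that $\|y-p\|\ge\|q-p\|$ and the angle between $y-p$ and $q-p$ is at most $\pi/4$.

**Lemma 2.6** *For $\varepsilon>0$ there is a proximal mapping $T$ of $\mathbb R^2$, with values in the closed disc of centre $p$ and radius $\|q-p\|$, such that $Fix(T)=[p,q]$ and $\|\lim_nT^ny-q\|\le\varepsilon$ for all $y\in V(p,q)$.*

*Proof.* We may take $p=0$ and $q=(\ell,0)$ with $\ell>0$. Let $\Delta$ be the disc, let $\nu\ge2$ be an even integer, and let $0<\eta<\ell/2$. Put $\phi(s,t)=t^\nu/s^{\nu-1}$ for $s>0$, $\phi(0,0)=0$, and $\phi=+\infty$ elsewhere. This is the closed perspective of $t^\nu$, so it is convex and lower semicontinuous. Let $\psi=\eta\phi$ on $\Delta$ and $\psi=+\infty$ off $\Delta$, and let $T$ be the proximal mapping of $\psi$. Then $Fix(T)=[0,q]$.

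Let $y\in V(0,q)$, $y_n=T^ny$ and $y^*=P_\Delta y$. We have $\|y^*\|=\ell$, $\psi(y^*)\le\eta\ell$ and $\|y-y_1\|^2\ge\|y-y^*\|^2+\|y_1-y^*\|^2$. The minimizing property of $T$ therefore gives

$$\psi(y_1)+\tfrac12\|y_1-y^*\|^2\le\eta\ell,\qquad \psi(y_{n+1})+\tfrac12\|y_{n+1}-y_n\|^2\le\psi(y_n).$$

Hence $\|y_1\|\ge\ell-\sqrt{2\eta\ell}$ and $\sum_{n\ge1}\|y_{n+1}-y_n\|^2\le2\eta\ell$.

Put $\kappa=1-1/\nu$ and $\Psi(s,t)=s^2+\kappa t^2$. Direct differentiation gives $\langle\nabla\Psi,\nabla\phi\rangle=0$ for $s>0$. If $\|y_{n+1}\|<\ell$, then either $y_{n+1}=0$ or $y_n-y_{n+1}=\eta\nabla\phi(y_{n+1})$. In both cases

$$\Psi(y_n)=\Psi(y_{n+1})+\Psi(y_n-y_{n+1})\le\Psi(y_{n+1})+\|y_n-y_{n+1}\|^2.$$

If $\|y_{n+1}\|=\ell$, then $\Psi(y_{n+1})\ge\kappa\ell^2$. It follows that

$$\Psi(y_n)\ge\kappa\big(\ell-\sqrt{2\eta\ell}\big)^2-2\eta\ell\qquad(n\ge1).$$

The limit of $y_n$ is a point $(s,0)$ with $0\le s\le\ell$, and $s^2$ obeys the same lower bound. It remains to take $\nu$ large and $\eta$ small. □

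Let $B$ be the backward shift on $\ell^2=\ell^2(\mathbb N)$, given by $(B\varphi)(j)=\varphi(j+1)$. Let $S_n=n(n-1)/2$, so that $S_{n+1}-S_n=n$.

**Lemma 2.7** *Let $W\ge16$, $M=W^2$ and $N\ge16M^4$ be integers. Put*

$$\chi_d=W^{-1/2}\mathbf 1_{\{d+1,\dots,d+W\}},\qquad d_h=S_N-S_{N-h}=hN-\frac{h(h+1)}2,\qquad b=\frac2M\sum_{h=0}^{M-1}\chi_{d_h}.$$

*Then the $\chi_{d_h}$ have disjoint supports in $[1,MN]$, and $\|b\|=2/W$. If $n\in\mathbb N$ and $c_1,\dots,c_n\in[0,1]$ have sum at most $M$, then $\psi=\sum_{j=1}^nc_jB^{S_n-S_j}b$ satisfies*

$$\|\psi\|\le5,\qquad\|\psi-B\psi\|\le10W^{-1/2}.$$

*Proof.* The first assertions follow from $d_{h+1}-d_h=N-h-1\ge W$ and $d_h\le hN$. Regard the $\chi_d$, $d\in\mathbb Z$, as elements of $\ell^2(\mathbb Z)$, and let $U$ be the bilateral backward shift. Put $\tilde\psi=\sum_jc_jU^{S_n-S_j}b$. Then $\psi$ and $\psi-B\psi$ are the restrictions of $\tilde\psi$ and $\tilde\psi-U\tilde\psi$ to $\mathbb N$.

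We have $\langle\chi_d,\chi_{d'}\rangle=\kappa(d-d')$, where $\kappa(t)=(1-|t|/W)_+$. Thus, for integers $t\ge0$,

$$\langle U^tb,b\rangle=\frac4M\kappa(t)+\frac4{M^2}\sum_{q=1}^{M-1}\kappa_q(t),\qquad \kappa_q(t)=\sum_{h=0}^{M-1-q}\kappa(t-d_{h+q}+d_h).$$

For fixed $q$, the numbers $d_{h+q}-d_h=qN-qh-q(q+1)/2$ lie in $[qN-M^2,qN]$ and are spaced $q$ apart. So $\kappa_q\le1+2W/q$, and $\kappa_q$ vanishes off $I_q=[qN-2M^2,qN+2M^2]$.

If $S_{j'}-S_j\in I_q$, then $j'^2\ge2N-4M^2>16M^4$. Hence $S_{j'+1}-S_{j'}=j'$ exceeds the length of $I_q$. For given $j$ and $q$ there is therefore at most one such $j'$, and

$$\sum_{j'>j}\sum_{q=1}^{M-1}\kappa_q(S_{j'}-S_j)\le M+2W(1+\ln M)\le2M.$$

Also, if $j\ne j'$ and $\kappa(S_{j'}-S_j)\neq0$, then $j,j'\le W$. Expanding the square now gives

$$\|\tilde\psi\|^2\le\frac4M\sum_jc_j^2+\frac4MW^2+2\cdot\frac4{M^2}\cdot2M\sum_jc_j\le24 .$$

Finally, write $\tilde\psi=\sum_dg_d\chi_d$ with $g_d\ge0$. Since $\kappa\ge0$, we have $\sum_dg_d^2\le\|\tilde\psi\|^2$. Since $\chi_d-U\chi_d=W^{-1/2}(\mathbf 1_{\{d+W\}}-\mathbf 1_{\{d\}})$, we get $\|\tilde\psi-U\tilde\psi\|\le2W^{-1/2}\|\tilde\psi\|$. □

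## 3. Main Results

**Theorem 3.1** *Let $T_1,\dots,T_l:C\to C$ be asymptotically nonexpansive and satisfy (Γ). Assume that $\Omega$ and each $Fix(T_i)$ are nonempty, and that*

(i) *$\gamma>0$ and $\tau<2$;*

(ii) *$\alpha_n\in[0,1)$ and $\alpha_n\to0$;*

(iii) *$\inf r_n>0$, $\inf s_n>0$, $r_{n+1}-r_n\to0$ and $s_{n+1}-s_n\to0$.*

*Suppose that the sequence $\{x_n\}$ given by (1.1) is bounded, as it is when $C$ is bounded. Then there is a set $E\subset\mathbb N$ of density zero with the following property. Whenever $n_k\to\infty$, $n_k\notin E$, $x_{n_k}\rightharpoonup w$ and $\|x_{n_k}-u_{n_k}\|\to m$, we have*

$$D(w)^2+\Big(1-\frac\tau2\Big)m^2\le2\delta\sqrt{D(w)^2+m^2},\tag{3.1}$$

*and*

$$D(w)\le K(\tau)\delta,\qquad m\le\frac{4\delta}{2-\tau}.\tag{3.2}$$

*If $\{x_n\}$ is relatively compact, one may take $E=\emptyset$.*

*Proof.* Put $\mu=1-\tau/2$. Let $J_n$ be the mapping of Lemma 2.5 with parameters $r_n,s_n$, so that $u_n=J_nx_n$. On $H_1^l$ use the inner product $(e,e')=\frac1l\sum_i\langle e_i,e_i'\rangle$, with norm $|\cdot|$. Set

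$$v_n=x_n-u_n,\qquad y_n=\frac1l\sum_iT_i^nu_n,\qquad e_n=(T_i^nu_n-y_n)_{i=1}^l .$$

These sequences are bounded, because $J_n$ is nonexpansive and fixes $\Omega$, and each $T_i$ has a fixed point and uniformly Lipschitz powers. By (ii), $x_{n+1}-y_n\to0$. We shall use the identity

$$\frac1l\sum_i\|y+e_i\|^2=\|y\|^2+|e|^2\quad\text{whenever }\sum_ie_i=0.\tag{3.3}$$

We first show that $e_n$ and $v_n$ vary slowly at most indices. Fix $h\ge1$. Lemma 2.1 and (iii) give $J_{n+h}x_n-J_nx_n\to0$. Applying Lemma 2.5 to $J_{n+h}$ at $x_{n+h}$ and $x_n$, we get

$$\|u_{n+h}-u_n\|^2+\mu\|v_{n+h}-v_n\|^2\le\|x_{n+h}-x_n\|^2+o(1).$$

By (Γ) and asymptotic nonexpansiveness,

$$\|T_i^{n+h}u_{n+h}-T_i^nu_n\|^2\le\|u_{n+h}-u_n\|^2+o(1).$$

Averaging over $i$ and using (3.3), we obtain

$$\|x_{n+h+1}-x_{n+1}\|^2+|e_{n+h}-e_n|^2+\mu\|v_{n+h}-v_n\|^2\le\|x_{n+h}-x_n\|^2+o(1).\tag{3.4}$$

Put $\beta_n=|e_{n+1}-e_n|^2+\mu\|v_{n+1}-v_n\|^2$. For $h=1$, inequality (3.4) telescopes, so the Cesàro means of $\beta_n$ tend to zero. The same is then true of the bounded sequence $\sum_{j\ge-1}2^{-j}\beta_{n+j}$, $n\ge2$. By Lemma 2.3 there is a set $E$ of density zero such that

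$$\lim_{n\to\infty,\ n\notin E}\beta_{n+j}=0\quad\text{for every }j\ge-1.\tag{3.5}$$

If $\{x_n\}$ is relatively compact, then (3.5) holds with $E=\emptyset$. To see this we use the recurrence argument of Freudenthal and Hurewicz [17]. Suppose that $\beta_{n_k}\ge\beta>0$ along a subsequence. By diagonal extraction we may assume that $x_{n_k+j}\to z_j$ for each $j\in\mathbb Z$. By (3.4), $\|z_{j+h}-z_j\|$ is nonincreasing in $j$ for every $h\ge1$, and

$$\|z_2-z_1\|^2+\beta\le\|z_1-z_0\|^2 .$$

Given $\eta>0$, compactness provides $j\le0$ and $h\ge1$ with $\|z_{j+h}-z_j\|<\eta$. Then $\|z_h-z_0\|<\eta$ and $\|z_{h+1}-z_1\|<\eta$. Hence

$$\|z_1-z_0\|\le\|z_{h+1}-z_h\|+2\eta\le\|z_2-z_1\|+2\eta,$$

which is a contradiction for small $\eta$.

Next we compare the iterates with the solution sets. Choose $p\in\Omega$ and $p_i\in Fix(T_i)$, and put

$$\bar p=\frac1l\sum_ip_i,\qquad c=(p_i-\bar p)_{i=1}^l,\qquad d=\Big(\frac1l\sum_i\|p_i-p\|^2\Big)^{1/2}.$$

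Then $d^2=|c|^2+\|\bar p-p\|^2$, and the infimum of $d$ over all choices is $\delta$. Average the inequalities $\|T_i^nu_n-p_i\|^2\le\|u_n-p_i\|^2+o(1)$ and use (3.3). This gives

$$\|x_{n+1}-\bar p\|^2+|e_n|^2-2(e_n,c)\le\|u_n-\bar p\|^2+o(1).$$

By Lemma 2.5,

$$\begin{aligned}\|u_n-\bar p\|^2-\|x_n-\bar p\|^2&=\|u_n-p\|^2-\|x_n-p\|^2+2\langle v_n,\bar p-p\rangle\\&\le-\mu\|v_n\|^2+2\langle v_n,\bar p-p\rangle .\end{aligned}$$

Combining these with the Cauchy–Schwarz inequality, we find

$$|e_n|^2+\mu\|v_n\|^2-2d\sqrt{|e_n|^2+\|v_n\|^2}\le\|x_n-\bar p\|^2-\|x_{n+1}-\bar p\|^2+o(1).\tag{3.6}$$

Now let $n_k,w,m$ be as in the statement. Passing to a subsequence, assume that $|e_{n_k}|\to\sigma$, and put $\varrho=\sqrt{\sigma^2+m^2}$. By (3.5), $|e_{n_k+j}|\to\sigma$ and $\|v_{n_k+j}\|\to m$ for each $j\ge-1$. Sum (3.6) over $n_k\le n<n_k+h$ and let $k\to\infty$. We get

$$h(\sigma^2+\mu m^2-2d\varrho)\le\sup_n\|x_n-\bar p\|^2 .$$

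Letting $h\to\infty$ and then taking the infimum over $d$ yields

$$\sigma^2+\mu m^2\le2\delta\varrho.\tag{3.7}$$

We may also assume that $T_i^{n_k-1}u_{n_k-1}\rightharpoonup w_i$ for each $i$. By (Γ) and Lemma 2.2, $w_i\in Fix(T_i)$. Since $e_{n_k-1}\rightharpoonup(w_i-w)_{i=1}^l$, weak lower semicontinuity of the norm gives $D(w)\le\sigma$.

From (3.7) we have $\mu\varrho^2\le2\delta\varrho$, so $m\le\varrho\le2\delta/\mu=4\delta/(2-\tau)$. The convex function $t\mapsto t+\mu m^2-2\delta\sqrt{t+m^2}$ is therefore nonpositive at $0$ and at $\sigma^2$. It is then nonpositive at $D(w)^2$, which is (3.1).

If $\tau\le1$, then $\sigma\varrho\le\sigma^2+m^2/2\le2\delta\varrho$, so $\sigma\le2\delta$. If $1\le\tau<2$, then

$$(1-\mu)\sigma^2\le2\delta\varrho-\mu\varrho^2\le\delta^2/\mu,$$

and $\mu(1-\mu)=\tau(2-\tau)/4$. This proves (3.2). □

The next theorem shows that (3.1) is the only restriction on the two errors.

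**Theorem 3.2** *Let $l\ge2$, $0<\tau<2$, $\delta_0>0$ and $\varepsilon>0$. Let $\sigma,m\ge0$ satisfy*

$$\sigma^2+\Big(1-\frac\tau2\Big)m^2<2\delta_0\sqrt{\sigma^2+m^2}.\tag{3.8}$$

*Take $H_1=H_2=\mathbb R^2$, $A=I$, $\gamma=\tau$ and $r_n=s_n=1$. There are a closed disc $C$, a closed convex set $Q$, bifunctions $F,G$, and proximal mappings $T_1,\dots,T_l:\mathbb R^2\to C$ satisfying (Γ), for which $\Omega$ and each $Fix(T_i)$ are nonempty, $\delta\le\delta_0$, and the following holds. For every contraction $f$, every $x_1\in C$ and every null sequence $\{\alpha_n\}\subset[0,1)$, the iterates (1.1) satisfy*

$$|D(x_n)-\sigma|\le\varepsilon,\qquad\big|\,\|x_n-u_n\|-m\,\big|\le\varepsilon\qquad\text{for all large }n.$$

*Proof.* Put $\mu=1-\tau/2$ and $\varrho=\sqrt{\sigma^2+m^2}>0$. Since $l\ge2$, there are real numbers $a_1,\dots,a_l$ with mean $m$ and mean square $\varrho^2$. Let $b_i=\delta_0a_i/\varrho$. For $R>0$ define

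$$t=\frac{\tau m}4-\frac{\mu^2m^3}{8R^2},\qquad\theta_i=2a_i(t+b_i)-a_i^2,\qquad\theta=\frac1l\sum_i\theta_i,\qquad\xi_i=\frac{\theta_i-\theta}{2R},$$

and consider the points

$$w=(0,m),\qquad p=(-R,t),\qquad p_i=(-R,t+b_i),\qquad q_i=(\xi_i,a_i).$$

The mean of the $q_i$ is $w$. The fixed point sets will be the segments $[p_i,q_i]$, and this determines $D$.

We first choose $R$. As $R\to\infty$, we have $\xi_i\to0$ and $\theta\to2\delta_0\varrho-\sigma^2-\mu m^2$, which is positive by (3.8). Moreover,

$$\|p_i\|^2-\|q_i-p_i\|^2=-2R\xi_i+\theta_i-\xi_i^2=\theta-\xi_i^2,$$

and the directions of $-p_i$ and $q_i-p_i$ both tend to $(1,0)$. Hence $0$ is an interior point of every $V(p_i,q_i)$ for large $R$. Since $q_i\to(0,a_i)$ and the slope of $[p_i,q_i]$ tends to zero, $\operatorname{dist}(w,[p_i,q_i])\to|a_i-m|$. Thus $D(w)\to\sigma$. Fix $R$ and $\eta>0$ such that

$$|D(w)-\sigma|\le\varepsilon/2,\qquad\{y:\|y\|\le\eta\}\subset\bigcap_iV(p_i,q_i).$$

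Let $T_i$ be given by Lemma 2.6 for $p_i,q_i$, with accuracy $\varepsilon'=\min\{\eta/4,\varepsilon/6\}$. Let $C$ be a closed disc containing $0$, $w$, $p$ and the ranges of the $T_i$.

Next we define the split equilibrium problem. Put

$$\zeta=-\frac{\mu m^2}{4R},\qquad g=(\zeta,m/2),\qquad h=w-\tau g=(-\tau\zeta,\mu m),$$

$$Q=\{y:\langle g,y-w+g\rangle\le0\},\qquad G=0,\qquad F(x,y)=\langle h,y\rangle_+-\langle h,x\rangle_+ .$$

Conditions (A1)–(A4) hold. Substituting the values of $\zeta$ and $t$ gives

$$\langle g,p-w+g\rangle=-\zeta R+\zeta^2+\frac{mt}2-\frac{m^2}4=0,\qquad\langle h,p\rangle=\mu m\Big(t-\frac{\tau m}4\Big)\le0 .$$

So $p\in\Omega$, and $\delta\le D(p)\le(\frac1l\sum_ib_i^2)^{1/2}=\delta_0$.

Let $J$ be the mapping of Lemma 2.5 with $r=s=1$. The resolvent of $G$ is $P_Q$, and $w-P_Qw=g$. The resolvent of $F$ sends $w-\tau g=h$ to $0$, because $F(0,y)-\langle y,h\rangle\ge0$ for all $y\in C$. Therefore $Jw=0$.

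Finally we follow the iterates. The mapping $\Phi_n=\frac1l\sum_iT_i^nJ$ is nonexpansive. The powers $T_i^n$ converge uniformly on bounded sets, so for large $n$ we have $\|\Phi_nx-w\|\le2\varepsilon'$ whenever $\|x-w\|\le\eta$. Consequently $\|\Phi_nx-w\|\le(\|x-w\|-\eta)_++2\varepsilon'$ for all $x$. Since $C$ is bounded and $\alpha_n\to0$,

$$\|x_{n+1}-w\|\le(\|x_n-w\|-\eta)_++3\varepsilon'$$

for large $n$. As $3\varepsilon'<\eta$, eventually $\|x_n-w\|\le3\varepsilon'\le\varepsilon/2$. Then also $\|u_n\|=\|Jx_n-Jw\|\le\varepsilon/2$. The conclusion follows because $D$ is 1-Lipschitz and $\|w\|=m$. □

We now show that the exceptional set and the weak topology in Theorem 3.1 are both needed. In the construction, the small gap between two fixed point sets lets each iteration add a small train of pulses. The powers in (1.1) translate these pulses by differences of triangular numbers, and the train is arranged so that many of them meet at a prescribed time. This is the principle of time-reversal focusing [18]. Lemma 2.4 was used to build counterexamples in fixed point theory by Genel and Lindenstrauss [19].

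**Theorem 3.3** *Let $0<\delta_0\le1$, and let $\{\alpha_n\}\subset[0,1)$ tend to zero. Let $C$ be the closed ball of radius $7$ about $0$ in a separable infinite-dimensional Hilbert space $H_1$. Take $Q=H_2$ and $F=G=0$, so that $\Omega=C$ and $u_n=x_n$. There are nonexpansive mappings $T_1,T_2:C\to C$ satisfying (Γ), with $\delta=\delta_0$, such that the iterates (1.1) with $f=0$ and $x_1=0$ have the following properties:*

(a) *$\{x_n\}$ has a weak cluster point $w$ with $D(w)>1/2$;*

(b) *$D(x_n)\ge1$ for all $n$ in a set of upper density one.*

*Proof.* We first choose the parameters. Put $\eta=\delta_0^2/52$ and $L_0=1$. For $k=1,2,\dots$ choose, in this order:

- an integer $W_k\ge2^{k+1}L_{k-1}/\eta$, and put $M_k=W_k^2$ and $\lambda_k=1-1/M_k$;
- an integer $\nu_k>M_k$ such that $\alpha_j\le1/(10M_k)$ for all $j\ge\nu_k-M_k$;
- $N_k=16kM_k^4\nu_k$ and $L_k=M_kN_k$.

Let $b^{(k)}$ be the vector of Lemma 2.7 for $W_k,M_k,N_k$. With $\pi_{j,n}=\prod_{i=j}^{n-1}(1-\alpha_i)$, we have

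$$\pi_{n-h,n}\ge9/10\qquad(n\ge\nu_k,\ 0\le h<M_k).\tag{3.9}$$

Let $X$ be the Hilbert sum of countably many copies of $\ell^2$, with elements $\varphi=(\varphi^{(k)})_k$. Let $B$ act on each summand, and let $\Lambda$ multiply the $k$-th summand by $\lambda_k$. Put $b=(b^{(k)})_k$. Then $\|b\|\le\eta$ and $\|I-\Lambda\|\le\eta/6$. Write $\varphi(1)=(\varphi^{(k)}(1))_k$, so that $\|\varphi\|^2=\|B\varphi\|^2+\|\varphi(1)\|^2$. The set

$$Z=\big\{\psi\in X:\|\psi\|\le6,\ \operatorname{supp}\psi^{(k)}\subset[1,L_k],\ \|(I-B)\psi^{(k)}\|\le10W_k^{-1/2}\ \ \forall k\big\}$$

is closed and convex, contains $0$, and is invariant under $B$. Furthermore,

$$\omega_n:=\sup_{\psi\in Z}\|B^n\psi-B^{n+1}\psi\|\le\Big(\sum_{k:\,L_k>n}\frac{100}{W_k}\Big)^{1/2}\to0 .$$

Next we define the mappings. On a subset of $X\oplus\mathbb R$, consider the assignment

$$(\varphi,0)\mapsto\Lambda\varphi+b\quad(\|\varphi\|\le6),\qquad(\varphi',\delta_0)\mapsto\varphi'\quad(\varphi'\in Z).$$

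It is nonexpansive on each of the two pieces. Between them,

$$\|\Lambda\varphi+b-\varphi'\|^2\le(\|\varphi-\varphi'\|+2\eta)^2\le\|\varphi-\varphi'\|^2+48\eta+4\eta^2\le\|\varphi-\varphi'\|^2+\delta_0^2 .$$

Extend it by Lemma 2.4 and compose with $P_Z$. This gives a nonexpansive mapping $\Theta:X\oplus\mathbb R\to Z$ with

$$\Theta(\varphi,\delta_0)=\varphi\quad(\varphi\in Z),\qquad\Theta(\varphi,0)=P_Z(\Lambda\varphi+b)\quad(\|\varphi\|\le6).$$

Identify $H_1$ with $X\oplus\mathbb R^3$, and write $\vartheta(s)=\min\{1,\sqrt s\}$. Define

$$\begin{aligned}T_1(\varphi,t,y,z)&=\big(B\psi,\ \delta_0,\ \vartheta(y^2+\|\psi(1)\|^2),\ 0\big),&&\psi=\Theta(\varphi,t),\\ T_2(\varphi,t,y,z)&=\big(B\psi,\ -\delta_0,\ 0,\ \vartheta(z^2+\|\psi(1)\|^2)\big),&&\psi=\Theta(\varphi,-t).\end{aligned}$$

Both take values in $C$. They are nonexpansive, because $\psi\mapsto(B\psi,\psi(1))$ is an isometry and the truncated norm $(y,\xi)\mapsto\vartheta(y^2+\|\xi\|^2)$ is 1-Lipschitz. By induction,

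$$T_1^n(\varphi,t,y,z)=\big(B^n\psi,\ \delta_0,\ \vartheta(y^2+\|\psi\|^2-\|B^n\psi\|^2),\ 0\big),\qquad\psi=\Theta(\varphi,t),\tag{3.10}$$

and the symmetric formula holds for $T_2$. We have $|\vartheta(s)-\vartheta(s')|^2\le|s-s'|$ and $\|B^n\psi\|^2-\|B^{n+1}\psi\|^2\le12\omega_n$. Hence $\|T_i^{n+1}x-T_i^nx\|^2\le\omega_n^2+12\omega_n$ for all $x$, which proves (Γ). Since $B^n\psi\to0$, formula (3.10) also gives

$$Fix(T_1)=\{(0,\delta_0,y,0):0\le y\le1\},\qquad Fix(T_2)=\{(0,-\delta_0,0,z):0\le z\le1\}.$$

Thus $\delta=D(0)=\delta_0$.

Now we compute the iterates. Define

$$\psi_n=\sum_{j=1}^n\pi_{j,n}\Lambda^{n-j}B^{S_n-S_j}b.\tag{3.11}$$

Then $\psi_1=b$ and $\psi_{n+1}=(1-\alpha_n)\Lambda B^n\psi_n+b$. We claim that $\psi_n\in Z$. Lemma 2.7 applies to the $k$-th summand with $c_j=\pi_{j,n}\lambda_k^{n-j}$, since $\sum_{h\ge0}\lambda_k^h=M_k$. It gives the support and difference conditions, and also $\|\psi_n^{(k)}\|\le5$.

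To bound the full norm, let $k_0$ be the least $k$ with $n\le L_k$. For $k<k_0$, all terms with $j<n$ vanish in the $k$-th summand, so $\|\psi_n^{(k)}\|=2/W_k$. For $k>k_0$, we have $\|\psi_n^{(k)}\|\le2n/W_k\le2L_{k-1}/W_k$. In both cases $\|\psi_n^{(k)}\|\le2^{-k}\eta$. Hence $\|\psi_n\|\le5+\eta\le6$, which proves the claim.

It follows by induction from (3.10) that $x_n=(\varphi_n,0,a_n,a_n)$ and $\Theta(\varphi_n,0)=\Lambda\varphi_n+b=\psi_n$, where $\varphi_1=0$, $a_1=0$ and

$$\varphi_{n+1}=(1-\alpha_n)B^n\psi_n,\qquad a_{n+1}=\frac{1-\alpha_n}2\,\vartheta\big(a_n^2+\|\psi_n\|^2-\|B^n\psi_n\|^2\big).\tag{3.12}$$

The sequence $\{\varphi_n\}$ is bounded and $\varphi_{n+1}^{(k)}=0$ for $n\ge L_k$. Therefore $\varphi_n\rightharpoonup0$.

To prove (a), take $n=N_k$ and use the notation of Lemma 2.7 in the $k$-th summand. All terms of (3.11) have nonnegative entries. For $0\le h<M_k$ we have $S_n-S_{n-h}=d_h$, and $B^{d_h}b^{(k)}\ge(2/M_k)\chi_0$ entrywise. By (3.9),

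$$\psi_n^{(k)}\ge\frac9{10}\cdot\frac2{M_k}\sum_{h=0}^{M_k-1}\lambda_k^h\,\chi_0\ge\frac95(1-e^{-1})\chi_0\ge\chi_0 .$$

The unit vector $\chi_0$ is supported in $[1,n]$, so $\|\psi_n\|^2-\|B^n\psi_n\|^2\ge1$. By (3.12), $a_{N_k+1}=(1-\alpha_{N_k})/2$. Hence

$$x_{N_k+1}\rightharpoonup w=(0,0,\tfrac12,\tfrac12),\qquad D(w)^2=\delta_0^2+\tfrac14 .$$

To prove (b), let $\nu_k\le n\le k\nu_k$ and $0\le h<M_k$. Then $S_n-S_{n-h}\le kM_k\nu_k\le N_k-1=d_1$. So this shift leaves $M_k-1$ of the pulses of $b^{(k)}$ intact, and

$$\|B^{S_n-S_{n-h}}b^{(k)}\|^2\ge4(M_k-1)/M_k^2 .$$

The terms of (3.11) have nonnegative inner products, and $\sum_{h<M_k}\lambda_k^{2h}\ge(1-e^{-2})M_k/2$. With (3.9) and $M_k\ge256$, this gives

$$\|\psi_n\|^2\ge\Big(\frac9{10}\Big)^2\cdot2(1-e^{-2})\Big(1-\frac1{M_k}\Big)>1.3 .$$

All fixed points have first component zero, so

$$D(x_n)\ge\|\varphi_n\|\ge\|\Lambda\varphi_n\|\ge\|\psi_n\|-\eta>1.$$

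The union of the intervals $[\nu_k,k\nu_k]$ has upper density one. □

In finite dimensions the first two theorems give the exact constants for the whole sequence.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, if $H_1$ is finite-dimensional, then*

$$\limsup_{n\to\infty}D(x_n)\le K(\tau)\delta,\qquad\limsup_{n\to\infty}\|x_n-u_n\|\le\frac{4\delta}{2-\tau}.$$

*For each $l\ge2$ and $0<\tau<2$, neither constant can be lowered, even for proximal mappings of $\mathbb R^2$.*

*Proof.* The bounds follow from Theorem 3.1 with $E=\emptyset$ and the continuity of $D$. Put $\mu=1-\tau/2$. The two sides of (3.8) are equal at $(\sigma,m)=(2\delta_0,0)$ and at $(0,2\delta_0/\mu)$. For $\tau\ge1$ they are also equal at

$$\sigma=K(\tau)\delta_0,\qquad m=\sqrt{\delta_0^2/\mu^2-\sigma^2}.$$

Multiplying any of these pairs by a number in $(0,1)$ makes (3.8) strict. Apply Theorem 3.2, and let that number tend to $1$ and $\varepsilon$ tend to $0$. □

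Removing the equilibrium step and the contraction gives a precise form, for convex functions, of the informal argument in [9].

**Corollary 3.2** *Let $g_1,\dots,g_l$ be convex functions on $\mathbb R^d$ with 1-Lipschitz gradients and nonempty sets of minimizers $C_1,\dots,C_l$. If the sequence $x_{n+1}=\frac1l\sum_i(I-\nabla g_i)^nx_n$ is bounded, then*

$$\limsup_{n\to\infty}\sum_{i=1}^l\operatorname{dist}(x_n,C_i)^2\le4\inf_{x\in\mathbb R^d}\sum_{i=1}^l\operatorname{dist}(x,C_i)^2 .$$

*The constant $4$ is best possible for $d=2$ and every $l\ge2$.*

*Proof.* Apply Corollary 3.1 with $C=Q=\mathbb R^d$, $A=I$, $\gamma=1$, $F=G=0$ and $\alpha_n=0$. For sharpness, take $m=0$ and $\sigma\uparrow2\delta_0$ in Theorem 3.2. In its proof we then have $g=h=0$, so $u_n=x_n$, and each $T_i$ has the form $I-\nabla g_i$. □

**Remark 3.1** No finite constant exists if $T_i^n$ in (1.1) is replaced by $T_i^h$ with $h$ fixed. Identify $\mathbb R^2$ with $\mathbb C$, and take $C=Q=\mathbb C$ and $F=G=0$. For $0<\theta<\pi/2$ put

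$$\zeta=e^{\mathrm i\theta}\cos\theta,\qquad T_1z=1+\zeta(z-1),\qquad T_2z=-1+\bar\zeta(z+1).$$

These are firmly nonexpansive strict contractions, and $D(z)^2=1+|z|^2$, so $\delta=1$. Since $\alpha_n\to0$, the modified iterates converge to the fixed point of the strict contraction $\frac12(T_1^h+T_2^h)$. This point is $-\mathrm i\operatorname{Im}\zeta^h/(1-\operatorname{Re}\zeta^h)$. Its modulus tends to infinity as $\theta\to0$, because $\operatorname{Im}\zeta^h\sim h\theta$ and $1-\operatorname{Re}\zeta^h=O(\theta^2)$.

**Remark 3.2** The restriction $\tau<2$ is needed even for consistent problems. Take $H_1=H_2=\mathbb R$, $A\neq0$, $C=[-1,1]$, $Q=\{0\}$, $F=G=0$, $T_ix=|x|$, $f=1$ and $x_1=1$. The only common solution is $0$. If $\tau\ge2$, however, then $x_n=1$ and $u_n=-1$ for all $n$.

The step size in [2] is printed as $\gamma\le1/L^2$, with $L$ the spectral radius of $A^*A$. This permits $\tau\ge2$ when $0<\|A\|^2\le1/2$, so the statement there needs correction. The computation in [2, Remark 3.1] is valid with $L=\|A\|$. That reading gives the range $\tau\le1$, on which the best constant is $2$.
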